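# Pile-up of Deep Branches in Constant Bearing Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branching pursuit graphs let agents join a circling collective one behind another. We determine how such a branch behaves at great depth when its leader's steering fluctuates periodically. The agents have unit speed and constant bearing angles in a compact subinterval of $(0,\pi/2)$. The leader has a bounded path with positive curvature, and turns through an angle $T$ in each period. Periodic motions locked to the leader always exist. Each either *heals*, approaching the circling equilibrium exponentially with depth, or *piles up*, meaning that the spacings have a finite sum and the steering effort is unbounded. The threshold is one revolution. If $T\le 2\pi$, every locked motion heals, whatever the size of the fluctuation. If $T>2\pi$ is not a multiple of $2\pi$, arbitrarily small fluctuations cause pile-up. Under an explicit bound on the bearing angles, the locked motion is unique, each finite part of it is exponentially stable, and pile-up is generic for these $T$. Every oscillation of a right-angle branch agent around its circling equilibrium, as found by Galloway and Dey, piles up the locked motions behind it.

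## I. Background

Pursuit interactions can organize autonomous agents into circling and spiraling formations [1]–[4]. Galloway and Dey [5] attached branches to a cycle of agents in constant bearing (CB) pursuit, so that a few informed agents can lead many uninformed ones. They observed that stability can then be examined tier by tier, and left multi-tiered branches to future work. They also showed that a branch agent with a right bearing angle can oscillate forever around its station.

Stability of each tier does not tell us whether a branch can be made long, since the tiers may amplify a disturbance. This is the question of string stability [6], [7]. Linear analysis can detect amplification, but it cannot say where amplification leads, or whether large disturbances are removed. In this work we answer both questions for periodic motions of the exact nonlinear dynamics.

We consider a chain with acute bearing angles, bounded away from $0$ and $\pi/2$, behind a leader with a bounded path and positive periodic curvature. If the leader's steering repeats within one revolution, every locked motion of the chain returns to a circle at depth. A slower fluctuation, however small, can compress the infinite chain into a finite length (Theorem 3.5). The periodic orbits of [5] supply such fluctuations from within the collective (Corollary 3.7). For moderate angles, the collapsed motion is exponentially stable at every finite depth, and it is the generic response to slow nonresonant steering (Proposition 4.1, Theorem 4.2). For sufficiently small angles, it attracts every collision-free solution with bounded heading lags (Proposition 4.3).

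Earlier work on open chains includes Bruckstein's proof that successive pure pursuers straighten a trail [8]. Periodic motion of one pure pursuer behind an elliptical evader is studied in [9]. The closest analogues of our results concern the length-preserving curvature flow. It rounds convex curves [10] and sufficiently symmetric locally convex curves, while other locally convex curves become singular [11]. The symmetry condition in [11] corresponds to our threshold, and the idea of forcing a singularity through the sign of an isoperimetric defect comes from that literature [11], [12]. We use no theorem about flows. The passage from one tier to the next is a finite, nonlocal step, and it requires different estimates.

## II. Modeling a Multi-tiered Branch

### A. Agents and Shape Variables

We identify the plane with $\mathbb C$. Agent $k$ has position $z_k$, velocity $e^{i\varphi_k}$ and curvature $u_k=\dot\varphi_k$. Agent $0$ is the leader. Agent $k\ge1$ pursues agent $k-1$ with bearing angle
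$$\alpha_k\in[\alpha_-,\alpha_+]\subset(0,\pi/2).$$
Every path leading outward in a tree is such a chain. As in [3], [5], we work on the manifold rendered invariant by the CB law of [13], where
$$z_{k-1}-z_k=\rho_k e^{i(\varphi_k+\alpha_k)},\qquad \rho_k>0. \tag{1}$$
The *heading lag* is the real number $\delta_k=\varphi_{k-1}-\varphi_k$. The angle $\theta$ of [5] equals $\pi+\alpha_k-\delta_k$.

For a single link we drop the index and write $u=u_{k-1}$, $v=u_k$. Differentiating (1) gives
$$\dot\rho=G(\delta),\qquad \dot\delta=u-v,\qquad v=F(\delta)/\rho, \tag{2}$$
where
$$F=\sin\alpha+\sin(\delta-\alpha)=2\sin\tfrac\delta2\cos(\alpha-\tfrac\delta2),$$
$$G=\cos(\delta-\alpha)-\cos\alpha=2\sin\tfrac\delta2\sin(\alpha-\tfrac\delta2).$$
Put $\delta^*=\pi+2\alpha$. Then $F$ is positive on $(0,\delta^*)$ and negative on $(\delta^*,2\pi)$, while $G$ is positive on $(0,2\alpha)$ and negative on $(2\alpha,2\pi)$. Direct calculation gives
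$$\cos\alpha\,\frac{d}{dt}\log\rho=v\sin\alpha-\frac{1-\cos\delta}{\rho}. \tag{3}$$
For $0\le\delta<\delta^*$, set $h(\delta)=\tan(\alpha-\delta/2)$ and $y=\log\big(\rho\cos^2(\alpha-\delta/2)\big)$. Then
$$\frac{d}{dt}\log\rho=v\,h(\delta),\qquad \dot y=u\,h(\delta). \tag{4}$$

### B. Periodic Leaders and Locked Motions

We assume throughout that the leader's path is bounded and that $u_0$ is positive, continuous and $T$-periodic. We choose the unit of length so that $u_0$ has mean $1$. Thus $T$ is also the angle turned in one period. Let $\mathcal U_T$ be the set of positive continuous $T$-periodic functions of mean $1$, with the uniform topology.

The quantity $z_0(t+T)-e^{iT}z_0(t)$ is constant. If $T\notin2\pi\mathbb Z$, a choice of origin makes it zero, so boundedness is automatic. If $T\in2\pi\mathbb Z$, boundedness forces it to be zero.

**Definition 2.1.** A motion is *locked* if every $\rho_k$ and every real-valued $\delta_k$ is $T$-periodic. We identify lags that differ by a constant multiple of $2\pi$.

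In a locked motion, $z_k(t+T)=e^{iT}z_k(t)$ for all $k$. When $u_0\equiv1$, an example is the circling equilibrium $\rho_k=2\sin\alpha_k$, $\delta_k=2\alpha_k$.

We write $\langle\cdot\rangle$ for the mean over a period, $\|f\|=\langle f^2\rangle^{1/2}$, and $m_k=\max_t\rho_k$. Unless stated otherwise, positive constants $c,C$ depend only on $T$ and $\alpha_\pm$.

## III. Deep Branches behind a Periodic Leader

### A. Existence of Locked Motions

**Lemma 3.1.** Let $u\in\mathcal U_T$, let $(\rho,\delta)$ be a locked solution of (2), and put $m=\max\rho$.

(a) Up to a multiple of $2\pi$, we have $0<\delta<\delta^*$, and $\delta$ takes the value $2\alpha$. Moreover $v\in\mathcal U_T$.

(b) For $t\le t'$,
$$\rho(t')\le\rho(t)\,e^{(\varphi(t')-\varphi(t))\tan\alpha}. \tag{5}$$
In particular, $cm\le\rho\le m\le C$.

(c) The set $B=\{t\in[0,T]:\alpha\le\delta\le3\alpha\}$ has measure at most $Tm/\sin\alpha$, and
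$$m\ge\sin\alpha\,\min\{1,\ \alpha^2/(T\|u\|)^2\}.$$

(d) $\langle\delta\rangle\le Cm$.

*Proof.* (a) At a zero of $F$ we have $\dot\delta=u>0$, so a periodic $\delta$ never meets such a zero. Since $\langle v\rangle=\langle u\rangle=1$, the sign of $F(\delta)$ is positive. Since $\langle G(\delta)\rangle=0$, the value $2\alpha$ is attained.

(b) Inequality (5) follows from (3). It gives $m\le e^{T\tan\alpha}\min\rho$. Also $\langle F/\rho\rangle=1$ gives $\min\rho\le2$.

(c) We have $\langle F\rangle=\langle\rho v\rangle\le m$, and $F\ge\sin\alpha$ on $B$. This bounds $|B|$. If $B\ne[0,T]$, then $\delta$ crosses $[\alpha,2\alpha]$ or $[2\alpha,3\alpha]$ upward. As $\dot\delta\le u$, the Cauchy–Schwarz inequality shows that the crossing takes time at least $\alpha^2/(T\|u\|^2)$. The bound on $m$ follows.

(d) Averaging (3) gives $\langle1-\cos\delta\rangle\le m$. Now use $\delta\le C(F(\delta)+1-\cos\delta)$ on $[0,\delta^*]$. ∎

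**Proposition 3.2.** The infinite chain has a locked motion.

*Proof.* By Lemma 3.1(a), it suffices to treat one link. Replace $u$ by $1-\lambda+\lambda u$, with $0\le\lambda\le1$. Consider the fixed points of the time-$T$ map of (2) in $\{\rho>0,\ 0<\delta<\delta^*\}$. By Lemma 3.1, the pairs consisting of $\lambda$ and a fixed point form a compact subset of the open set on which the map is defined. The total fixed point index is therefore independent of $\lambda$.

For $\lambda=0$, the vector field multiplied by $\rho$ has divergence $G-F'=-\cos\alpha$. By Dulac's criterion, the only locked solution is the equilibrium $(2\sin\alpha,2\alpha)$. Its Jacobian has trace $-\frac12\cot\alpha$ and determinant $\frac12$. It is thus exponentially stable and has index $1$. ∎

### B. A Monotone Defect

Write $z\times w=\operatorname{Im}(\bar zw)$. We compare the mean angular momentum of agent $k$ with that of the unit circle by setting
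$$Q_k=1-\langle z_k\times\dot z_k\rangle.$$
As in Hurwitz's proof of the isoperimetric inequality, we expand $\dot z_k=\sum_n a_ne^{i(1+n\omega)t}$, where $\omega=2\pi/T$. A term with $1+n\omega=0$ is absent, because the path is bounded. Then
$$Q_k=\sum_n\frac{n\omega}{1+n\omega}|a_n|^2. \tag{6}$$
Since $\sum|a_n|^2=1$ and $\sum n^2\omega^2|a_n|^2=\|u_k-1\|^2$, we obtain
$$|Q_k|\le C,\qquad |Q_k|\le C\|u_k-1\|^2. \tag{7}$$

**Lemma 3.3.** In a locked motion,
$$Q_{k-1}-Q_k=D_k:=\frac{2}{\sin\alpha_k}\Big\langle\rho_k\sin^2\big(\tfrac{\delta_k}2-\alpha_k\big)\Big\rangle\ge0. \tag{8}$$
The identity also holds for a link with bearing angle $\pi/2$.

*Proof.* With $w=z_{k-1}-z_k$,
$$z_{k-1}\times\dot z_{k-1}-z_k\times\dot z_k=w\times(\dot z_{k-1}+\dot z_k)+\frac{d}{dt}(z_k\times w).$$
The last term has mean zero. Hence (1) gives
$$Q_{k-1}-Q_k=\langle\rho(\sin\alpha-\sin(\delta-\alpha))\rangle.$$
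Subtracting $\cot\alpha\,\langle\rho G\rangle=\cot\alpha\,\langle\rho\dot\rho\rangle=0$ turns the right side into $\langle\rho(1-\cos(\delta-2\alpha))\rangle/\sin\alpha$. ∎

### C. Healing and Pile-up

**Definition 3.4.** A locked motion *heals* if $u_k-1$, $\delta_k-2\alpha_k$ and $\rho_k-2\sin\alpha_k$ tend to zero exponentially in $k$, uniformly in $t$. It *piles up* if $\sum_k m_k<\infty$.

At a time when $\delta_k=2\alpha_k$, we have $u_k\ge2\sin\alpha_k/m_k$. Pile-up therefore forces $\sum_k1/\max u_k<\infty$, so that every bound on steering is exceeded at some depth. The following is the main result.

**Theorem 3.5.** Under the assumptions of Section II:

(a) Every locked motion either heals or piles up.

(b) If $Q_k<0$ for some $k\ge0$, the motion piles up.

(c) If $T\le2\pi$, every locked motion heals.

*Proof.* (a) By (7) and (8), $\sum D_k<\infty$. Call tier $k$ *short* if $m_k\le\frac12\sin\alpha_-$, and *long* otherwise.

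For a short tier, Lemma 3.1(c) shows that $|\delta_k/2-\alpha_k|\ge\alpha_k/2$ during at least half of each period. Since $\rho_k\ge cm_k$, this gives
$$m_k\le CD_k. \tag{9}$$

For a long tier, $c\le\rho_k\le C$. The function $\varepsilon=\delta_k-2\alpha_k$ has values in $(-\pi,\pi)$, so $\|\varepsilon\|^2\le CD_k$. Since $|\dot\rho_k|\le|\varepsilon|$, the oscillation of $\rho_k$ is $O(\sqrt{D_k})$. Consequently
$$u_k=2\sin\alpha_k/\rho_k(0)+O(|\varepsilon|+\sqrt{D_k}).$$
Using $\langle u_k\rangle=1$, we conclude that
$$\|u_k-1\|+\|\delta_k-2\alpha_k\|+\max_t|\rho_k-2\sin\alpha_k|\le C\sqrt{D_k}. \tag{10}$$

Suppose that $k$ is large and tier $k-1$ is long. Then $\|u_{k-1}\|\le2$, and Lemma 3.1(c) gives $m_k\ge c$. Since $D_k\to0$, (9) shows that tier $k$ is long too. Thus either all sufficiently deep tiers are short, or all are long.

In the first case, (9) gives pile-up. In the second, (7) and (10) show that $Q_k$ decreases to $0$ and that
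$$0\le Q_k\le C(Q_{k-1}-Q_k)$$
for large $k$. Hence $Q_k$ and $D_k$ decay exponentially. By (10) and $\dot\delta_k=u_{k-1}-u_k$, the lags converge uniformly at an exponential rate. So do the curvatures $F(\delta_k)/\rho_k$.

(b) In a healing motion $Q_k$ decreases to zero, so it is never negative.

(c) Suppose that a locked motion piles up, and put $S_k=\sum_{j>k}m_j$. We show that the limiting heading must have a jump, and then that no jump can form.

*Step 1: a jump.* The headings $\varphi_k$ decrease with $k$ to a limit $\varphi_\infty$. Lemma 3.1(d) gives
$$\int_0^T(\varphi_k-\varphi_\infty)\,dt\le CS_k. \tag{11}$$
The limit is nondecreasing and satisfies $\varphi_\infty(t+T)=\varphi_\infty(t)+T$, so it is finite everywhere. If it were continuous, Dini's theorem would give $\delta_k\to0$ uniformly, contrary to Lemma 3.1(a).

After a shift of time and a rotation, we may therefore assume that $\varphi_\infty(0\pm)=\pm a$, with $0<2a\le T\le2\pi$. If $a=\pi$, then $T=2\pi$ and $\varphi_\infty$ is constant on $(0,T)$. This is impossible, because the paths are then closed and $\langle e^{i\varphi_k}\rangle=0$. Hence $0<a<\pi$.

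*Step 2: a window around the jump.* We claim that for each $\xi>0$ there are $k$, $\ell\in[S_k,T/2)$ and $\epsilon\ge0$ such that
$$|\varphi_j(\pm\ell)\mp a|\le\epsilon\quad(k\le j\le\infty),\qquad \ell\epsilon\le\xi S_k. \tag{12}$$
Fix $M>1$ and let $p=\varphi_k-\varphi_\infty$. The integral of $1/\ell$ over $[S_k,MS_k]$ is $\log M$. For large $k$, (11) therefore provides an $\ell$ in this interval with
$$\ell\,\big(p(\ell)+p(-\ell)\big)\le CS_k/\log M.$$
Also $\ell\,|\varphi_\infty(\pm\ell)\mp a|=o(S_k)$ as $k\to\infty$. Since $\varphi_\infty\le\varphi_j\le\varphi_k$, we obtain (12) by taking first $M$ and then $k$ large. Note that $\epsilon\le\xi$.

Define
$$f_j=\int_{-\ell}^{\ell}(\cos\varphi_j-\cos a)\,dt.$$
Monotonicity of the headings in $t$ gives $f_k\ge-2\ell\epsilon$ and $f_\infty\le2\ell\epsilon$. Thus
$$f_\infty-f_k\le4\xi S_k. \tag{13}$$

*Step 3: every tier increases $f$.* Fix $j>k$, and write $\alpha=\alpha_j$ and $\rho^\pm=\rho_j(\pm\ell)$. By (1) and (12),
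$$f_j-f_{j-1}=\rho^-\cos(\alpha-a)-\rho^+\cos(\alpha+a)+O(\xi m_j). \tag{14}$$
Apply (5) on $[-\ell,\ell]$ and on $[\ell,T-\ell]$. Since $T\le2\pi$, we get
$$\rho^+\le\rho^-e^{2a\tan\alpha}+O(\xi m_j),\qquad \rho^-\le\rho^+e^{2(\pi-a)\tan\alpha}+O(\xi m_j). \tag{15}$$
For $0<b\le\pi/2$, we have $\cos(\alpha-b)>0$ and
$$e^{-b\tan\alpha}\cos(\alpha-b)-e^{b\tan\alpha}\cos(\alpha+b)=\frac2{\cos\alpha}\int_0^b\sinh(x\tan\alpha)\sin x\,dx>0.$$
It follows that
$$\cos(\alpha-b)-e^{2b\tan\alpha}\max\{0,\cos(\alpha+b)\}\ge c_b>0 \tag{16}$$
uniformly for $\alpha\in[\alpha_-,\alpha_+]$.

If $a\le\pi/2$, use (16) with $b=a$ and the first inequality in (15). If $a>\pi/2$, put $b=\pi-a$. The main term of (14) becomes $\rho^+\cos(\alpha-b)-\rho^-\cos(\alpha+b)$, and we use the second inequality in (15). Since $\rho^\pm\ge cm_j$, both cases give
$$f_j-f_{j-1}\ge(c'-C\xi)m_j,$$
where $c'>0$ depends on $a$ but not on $j$, $k$ or $\xi$. Summing yields $f_\infty-f_k\ge(c'-C\xi)S_k$. For small $\xi$, this contradicts (13). ∎

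**Remark 3.6.** The threshold is sharp. If $T\notin2\pi\mathbb Z$, then (6) defines a continuous function $Q(u)$ of the curvature. Let $u=1+d$, where $d=\sum_{n\ne0}d_ne^{in\omega t}$. Up to a rotation, $\dot z=e^{it}(1+i\psi+O(\|d\|^2))$, where $\psi$ is the mean-zero primitive of $d$. Pairing $n$ with $-n$ in (6) gives
$$Q(1+d)=\sum_{n\ne0}\frac{|d_n|^2}{n^2\omega^2-1}+O(\|d\|^3). \tag{17}$$
Consider $u_0=1+\varepsilon\cos\omega t$. For $\omega>1$, every locked motion heals whenever $|\varepsilon|<1$. For $\omega<1$ with $1/\omega\notin\mathbb Z$, every locked motion piles up for all sufficiently small $\varepsilon\ne0$.

### D. A Special Case: A Right-angle Agent at the Head

Let a cycle of agents be in a counter-clockwise circling equilibrium of radius $1$. Let agent $0$ pursue one of them with bearing angle $\pi/2$. Its shape dynamics are
$$\dot\rho=\sin\delta,\qquad\dot\delta=1-(1-\cos\delta)/\rho.$$
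Up to a constant factor, the conserved quantity found in [5] is
$$E=\rho(1-\cos\delta)-\rho^2/2.$$
Its only critical point with $\rho>0$ is the circling equilibrium $(2,\pi)$, where $E=2$. The levels $0<E<2$ are compact subsets of $\{\rho>0,\ 0<\delta<2\pi\}$. They are the periodic orbits that surround the equilibrium.

**Corollary 3.7.** If agent $0$ moves on any orbit with $0<E<2$, then every locked motion of the chain behind it piles up.

*Proof.* Its curvature $(1-\cos\delta)/\rho$ is positive and periodic with mean $1$, and its path is bounded. The cycle agent has defect zero. Since $\delta\not\equiv\pi$, Lemma 3.3 gives $Q_0<0$. Now apply Theorem 3.5(b). ∎

## IV. Stability Analysis

### A. Uniqueness and Exponential Stability

We next show that pile-up is compatible with stability of every tier.

**Proposition 4.1.** Suppose that
$$T\sin\alpha_+\le\pi/\sqrt3. \tag{18}$$
Then the locked motion is unique. With the leader's motion given, its restriction to the first $N$ agents is locally exponentially stable for every $N$.

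*Proof.* Let $(r,Z)$ be a variation of one locked link $(\rho,\delta)$. In the variables $a=-r$, $b=\rho Z$, the linearization of (2) is
$$\dot a=(v-\sin\alpha/\rho)\,b,\qquad \dot b=-va-b\cos\alpha/\rho.$$
The trace is negative, so nonreal Floquet multipliers lie inside the unit circle. We show that $\pm1$ are not multipliers.

Put $s=\sin\alpha$ and $a+ib=We^{-i\beta}$, with $W>0$. Then
$$\dot\beta=v-\frac{\sin\beta\cos(\beta-\alpha)}\rho,\qquad \cos\alpha\,\frac{\dot W}{W}=s(v-\dot\beta)-\frac{\sin^2\beta}\rho. \tag{19}$$
For a multiplier $\pm1$, the corresponding $W$ is periodic and $\beta$ gains $j\pi$ per period, for some integer $j$. Multiples of $\pi$ are crossed only upward, so $j\ge0$.

If $j=0$, the variation is periodic and $Z$ never vanishes. By (4), the variation of $y$ has derivative $uh'(\delta)Z$, which has a fixed sign. This contradicts periodicity.

If $j\ge1$, we use $F\le1+s$ to obtain $\dot\beta\le(2+s-\sin(2\beta-\alpha))/(2\rho)$. Therefore
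$$\int_0^T\frac{\sin^2\beta}\rho\,dt\ge j\int_0^\pi\frac{2\sin^2\beta\,d\beta}{2+s-\sin(2\beta-\alpha)}=j\pi\left(\sqrt{\frac{(1+s)^3}{3+s}}-s\right).$$
Integrating the second equation in (19) gives
$$0\le Ts-j\pi\sqrt{(1+s)^3/(3+s)}<Ts-\pi/\sqrt3,$$
contrary to (18).

Thus no multiplier meets the unit circle along the homotopy of Proposition 3.2. By the implicit function theorem and compactness, the locked solutions form a finite covering of $[0,1]$. At $\lambda=0$ there is exactly one, and it is exponentially stable. The same therefore holds at $\lambda=1$. Finally, the linearization for $N$ agents is block triangular, with these single-link systems on its diagonal. ∎

In Corollary 3.7, the period tends to $2\sqrt2\,\pi$ as $E\to2$. Condition (18) thus holds for all small oscillations whenever $\alpha_+\le0.2$.

### B. Genericity of Pile-up

**Theorem 4.2.** Suppose that $T>2\pi$, $T\notin2\pi\mathbb Z$, and (18) holds. Fix the bearing angles. Then the locked motion piles up for every $u_0$ in an open dense subset of $\mathcal U_T$.

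*Proof.* By Proposition 4.1 and the implicit function theorem, each link defines a $C^1$ map $P_\alpha:u\mapsto v$ of $\mathcal U_T$. The set
$$J=\{u_0:Q_k<0\text{ for some }k\}$$
is therefore open. We show that every healing $u_0$ lies in its closure $\bar J$. Theorem 3.5 then gives pile-up on the open dense set $J\cup(\mathcal U_T\setminus\bar J)$.

*Step 1: the derivative of $P_\alpha$ has dense range.* The periodic linearized equations define a bounded, mean-preserving operator on $L^2$ that extends this derivative. Its range consists of the functions $(F'Z-vr)/\rho$, where $r,Z\in H^1$ are periodic and $\dot r=G'Z$.

Suppose that $w\in L^2$ is orthogonal to the range. Taking $r=1$, $Z=0$ shows that $wv/\rho=\dot p$ for a periodic $p$. Integration by parts then shows that $wF'/\rho+pG'$ is orthogonal to every $Z$ with $\langle G'Z\rangle=0$. It is thus a multiple of $G'$. After adding a constant to $p$, we get
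$$\cos(\delta-\alpha)\,\dot p=v\sin(\delta-\alpha)\,p. \tag{20}$$

If the cosine never vanishes, then (4) gives
$$\langle v\tan(\delta-\alpha)\rangle>\langle v\tan(\delta/2-\alpha)\rangle=0,$$
and periodicity forces $p=0$.

Otherwise, $\delta-\alpha=\pi/2$ at each zero $t_0$ of the cosine. There $p(t_0)=0$, since otherwise $|\dot p|$ would be bounded below by a multiple of $1/|t-t_0|$. On a maximal interval where the cosine is positive, $|p|$ is nondecreasing near the right endpoint. On one where it is negative, $|p|$ is nonincreasing near the left endpoint. In either case $p$ vanishes near that endpoint, and hence on the whole interval.

Thus $w=0$. Since the operator preserves means, its restriction to mean-zero functions also has dense range.

*Step 2: an expanding cone near the circle.* Apply the implicit function theorem to (2), with $(\rho,\delta)\in H^1\times H^1$. It extends $P_\alpha$ to a $C^1$ map on an $L^2$ neighborhood of $u\equiv1$, uniformly in $\alpha\in[\alpha_-,\alpha_+]$. The derivative at $1$ multiplies $e^{i\nu t}$ by
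$$\frac{1+i\nu\cot\alpha}{1-2\nu^2+i\nu\cot\alpha}.$$
This has modulus at most $1$ for $|\nu|>1$. Its modulus is uniformly greater than $1$ on the finite, nonempty set of frequencies $\nu=n\omega$ with $0<|\nu|<1$.

Split a mean-zero function as $d=d^{\rm lo}+d^{\rm hi}$ accordingly, and let
$$\mathcal K_\kappa=\{d:\|d^{\rm hi}\|\le\kappa\|d^{\rm lo}\|\}.$$
Choosing first $\kappa$ and then $r_0$ small, we have the following two properties.

1. $Q(1+d)<0$ whenever $d\in\mathcal K_{2\kappa}$ and $0<\|d\|\le r_0$. This follows from (17).
2. If $u,\hat u$ lie within $r_0$ of $1$ and $\hat u-u\in\mathcal K_\kappa$, then $P_\alpha\hat u-P_\alpha u\in\mathcal K_\kappa$. The low part of the difference grows by at least a fixed factor greater than $1$. Its norm grows by at most a fixed factor $\Lambda>1$.

*Step 3: the perturbation.* Let $u_0$ heal. Choose $K$ so that $\|u_k-1\|$ is sufficiently small compared with $\kappa r_0/\Lambda$ for all $k\ge K$. By Step 1, the derivative of $P_{\alpha_K}\circ\dots\circ P_{\alpha_1}$ maps some continuous mean-zero $d$ into the interior of $\mathcal K_\kappa$.

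Put $\hat u_0=u_0+\varepsilon d$. For small $\varepsilon\ne0$, the difference $\hat u_K-u_K$ is a small nonzero element of $\mathcal K_\kappa$. By property 2, the difference stays in the cone and grows until its norm lies in $[r_0/(2\Lambda),r_0/2]$. At that tier, property 1 applies to $\hat u_k-1$. Hence $\hat u_0\in J$. ∎

### C. Attraction for Small Bearing Angles

For small angles, the locked motion also governs solutions that start far from it.

**Proposition 4.3.** For each $T$ there is $\alpha_0>0$ with the following property. If $\alpha_+\le\alpha_0$, then every solution for the first $N$ agents that exists for all $t\ge0$ and has bounded heading lags converges to the locked motion.

*Proof.* Let $(\tilde\rho,\tilde\delta)$ be a locked link. By (2),
$$\frac{d}{dt}\,2\cos(\tilde\delta/2)\le(1-\cos\tilde\delta)/\tilde\rho.$$
By (3), the right side has integral $T\sin\alpha$ over a period. Since $\tilde\delta$ takes the value $2\alpha$, we get $2\cos(\tilde\delta/2)\ge2\cos\alpha-T\sin\alpha$. Choose $\alpha_0\le1/8$ so that (18) holds and $\tilde\delta\le\eta:=1/20$. This choice works for every tier.

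*Step 1: a periodic target.* The distance $\rho$ is bounded, because the target is bounded and the follower's radial velocity tends to $-\cos\alpha$ as $|z|\to\infty$. The lag crosses zeros of $F$ only upward, and $\dot\delta\ge\min u$ wherever $F\le0$. A bounded lag therefore eventually stays in $(0,\delta^*)$, modulo $2\pi$.

Put $Y=y-\tilde y$, $Z=\delta-\tilde\delta$ and $A(\delta)=F(\delta)\cos^2(\alpha-\delta/2)$. Then
$$\dot Y=u\,\big(h(\delta)-h(\tilde\delta)\big),\qquad \dot Z=e^{-\tilde y}\big(A(\tilde\delta)-e^{-Y}A(\delta)\big). \tag{21}$$
For $0\le\delta\le1/3$ we have $A\le\delta$, $A'\ge1/2$ and $-1\le h'<0$. In this range, (21) gives two estimates.

1. While $YZ\ge0$ and $|Y|\le1$, the quantity $|Y|$ does not increase, and $|Z|$ decreases whenever $|Z|>4\eta|Y|$.
2. While $YZ\le0$ and $Z\ne0$, we have $\frac{d}{dt}|Z|\le-\frac12e^{-\tilde y}|Z|$. Also $|\dot Y|\le(\dot{\tilde\delta}+e^{-\tilde y}A(\tilde\delta))|Z|$. Integration by parts shows that $|Y|$ gains at most $3\eta$ times the initial value of $|Z|$.

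Call a zero of $Z$ a *passage*. At a passage, $\dot Z$ has the sign of $Y$, so this sign alternates unless the solution is the locked one. Starting from $Y\le0$, $Z\le0$, estimate 2 gives $Y\le3\eta^2$ up to the next passage. Starting from a passage with $|Y|=Y_0\le1$, we have $|Y|\le Y_0$ and $|Z|\le4\eta Y_0$ up to the next passage, and there $|Y|\le12\eta^2Y_0$. In particular $\delta\le1/4$ throughout. Hence a solution with infinitely many passages converges.

If there are finitely many passages, then $Y$ is eventually monotone, and it is bounded above. Suppose that $Y\to-\infty$. Then $\delta>\tilde\delta$ eventually, and the equation $\dot\delta=u-e^{-y}A(\delta)$ forces $\delta\to\delta^*$. This gives $\dot\rho\to-2\cos\alpha$, which is impossible.

So $Y$ has a finite limit. By (21), $|Z|$ is integrable and $\dot Z$ is bounded, so $Z\to0$. The equation for $\dot Z$ then forces $Y\to0$.

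The same estimates show that every state with $Y<0$ and $0\le\delta<\tilde\delta$ lies in the basin of attraction.

*Step 2: the cascade.* By induction, the target's curvature approaches its positive periodic limit. As before, $\rho$ is bounded and eventually $0<\delta<\delta^*$. Because of exponential stability, it suffices to show that the solution comes arbitrarily close to the locked one at arbitrarily late times.

If $\liminf\rho>0$, take a limit of translates of the solution by multiples of $T$. This limit solves the periodic system, so Step 1 and continuous dependence give the claim.

Suppose instead that $\liminf\rho=0$. Fix $0<\delta_1<\min\tilde\delta$. Choose $\rho_1$ so small that $\log\rho_1<\min\tilde y$, and so that at late times $F>2\rho_1u$ on $[\delta_1,\delta^*-\delta_1]$. Start at a late time with $\rho<\rho_1/2$.

The lag cannot remain in $[\delta^*-\delta_1,\delta^*)$, where $\rho$ decreases at a definite rate. It then decreases into $(0,\delta_1]$, if it is not already there. On the way, $\rho$ increases only when $\delta<2\alpha$. There (4) gives $\frac{d}{dt}\log\rho\le-2\dot\delta\tan\alpha$, so $\rho$ grows by at most $e^{4\alpha\tan\alpha}<2$.

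The lag now stays in $(0,\delta_1]$ while $\rho\le\rho_1$. Since $\delta_1<2\alpha$, (4) makes $\rho$ reach $\rho_1$. Thus the solution visits the compact set $\{\rho=\rho_1,\ 0\le\delta\le\delta_1\}$ at arbitrarily late times. By Step 1, this set lies in the basin at every phase. Attraction from it is uniform, and continuous dependence again gives the claim. ∎

**Remark 4.4.** For these angles and a leader with $Q_0<0$, no initial placement of an infinite branch preserves the circling formation. Either some agent collides with its target, or some agent falls behind its target by infinitely many turns, or every agent converges to the piled-up motion.

## V. Future Work

Theorem 3.5 allows any compact range of acute angles, but we have proved uniqueness, stability and genericity only under (18). Their range of validity remains open, as does the behavior of solutions with unbounded heading lags. It would also be useful to find the rate at which spacings vanish in a pile-up, since this determines the admissible depth of a branch under a given limit on steering.
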